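# Square-Root Buffers for Data Gathering at Full Throughput in Bounded-Degree Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data the nodes of a sensor network must be able to hold if no throughput is to be lost while sensing rates and link capacities change arbitrarily. The network is synchronous and has one base station and $n$ sensors. Each sensor has at most $\Delta$ neighboring sensors and total link capacity at most $\Gamma$, and neighbors can exchange a control message in every time slot.

We give a deterministic local protocol with buffers of size $O(\sigma\sqrt{n\Delta}+\Gamma\sqrt n\log n)$. At every moment it has accepted at least as much data as any offline schedule with buffers of size $\sigma$. It also delivers as much, up to an additive term that depends neither on time nor on the number of changes. The earlier buffer bounds for general topologies are linear in $n$.

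We prove two lower bounds on a network with fixed unit capacities, for $3\le\Delta\le n/9$. For integer $\sigma\ge1$, every online protocol needs buffers of size $\Omega(\sigma\sqrt{n\Delta})$, even if it is centralized and randomized. Every local protocol needs $\Omega(\sqrt{n\Delta})$ even when $\sigma=0$. For bounded degree and unit capacities, our protocol is thus optimal among local protocols within a factor $O(\log n)$ in the worst case, and within a constant factor once $\sigma\ge\log n$.

## 1 Introduction

A sensor network that monitors its environment has to carry the sensed data to a base station over many short hops. The conditions under which it does so keep changing: events move, channels fade, and nodes adjust their power. Each node sees only the changes near it and none of the future ones. Data that was sent in a direction that turns out to be wrong has to wait in a buffer, and memory is scarce on a sensor.

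Hong and Prasanna [10] formulated continuous sensing and gathering as a maximum flow problem. They gave a distributed Push-Relabel algorithm that returns to a maximum flow after the capacities change, and a forwarding protocol with bounded buffers that reached up to 95% of the optimal throughput in simulations. They also asked for distributed algorithms that create no excess flow at the nodes. In this paper we study the physical form of that question. *How much excess must the nodes be able to hold so that no throughput is lost, however often the system changes?*

The standard protocols for changing networks send data from longer queues to shorter ones. They are known as backpressure or balancing protocols [18, 6, 1]. In [4] and [3], balancing is shown to keep the queues bounded for a single destination, even when the input uses the full capacity of the network. The buffer bound in [4] is $O(n)$ times the storage used by an optimal schedule. In [5], a $1-\varepsilon$ fraction of the optimal throughput is obtained with a buffer overhead proportional to the average path length divided by $\varepsilon$. In [12], local downhill forwarding is shown to need buffers of size $\Omega(n)$ already on a path.

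Smaller buffers are known to suffice when there is no choice of route. In [8] and [15], buffers of size $\Theta(\log n)$ are shown to be necessary and sufficient for local protocols on paths and on trees directed to the sink, with uniform fixed capacities. In [16], this is extended to inputs with a burst at every node, for which the logarithmic lower bound holds for centralized protocols too. General topologies are named as an open challenge in [13], in a model with prescribed routes. When the protocol chooses the routes, we know of no sublinear upper bound for general networks of bounded degree, and of no lower bound above $\Omega(\log n)$ that holds for all protocols.

We show that the answer is a square root. Let $n$, $\Delta$, $\Gamma$ and $\sigma$ be as in the abstract. The model, which is synchronous and has a standing control channel between neighbors, is defined in Section 2.

* **Upper bound (Theorem 1).** A local protocol with buffers of size $O(\sigma\sqrt{n\Delta}+\Gamma\sqrt n\log n)$ accepts at least as much data as any offline schedule with buffers of size $\sigma$, and never discards accepted data. It uses no extra link capacity, and the input need not be feasible. With $\sigma=0$, it delivers the sum of the maximum flows of the individual slots up to an additive $O(\Gamma n^{3/2}\log n)$, over any interval of time.
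* **Lower bounds (Theorem 2).** For $3\le\Delta\le n/9$ there is an acyclic network with fixed unit capacities on which every online protocol needs buffers of size $\Omega(\sigma\sqrt{n\Delta})$, for each integer $\sigma\ge1$. A local protocol needs $\Omega(\sqrt{n\Delta})$ even if the data sensed in each slot can be routed by an ordinary flow. With smaller buffers, the expected loss grows linearly in time.

For unit capacities the bounds agree up to a constant factor whenever $\sigma\ge\sqrt\Delta\,\log n$. The second lower bound shows that a distributed protocol cannot run at full throughput without excess, even on inputs where a central controller needs none.

Our protocol also sends data downhill, but it does not use the queue lengths as heights. The heights are a smoothed version of the queue lengths, recomputed in the background by Nesterov's accelerated gradient method [14]. The smoothing is a form of total variation denoising [17], and can be seen as locally optimal load balancing [9] with edge capacities.

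The analysis bounds the load of every set of nodes by a concave function of its size. This idea appears in [3] and, for cup games, in [11]. We add a term for the boundary of the set, and prove that the smoothed heights orient every critical cut correctly although the offline buffers are unknown. The lower bounds borrow two devices from the carpool problem [2] and from cup games [11]: forcing a choice between two equally placed parties, and keeping all others saturated meanwhile. Our contribution there is to realize these devices with a random walk on a fixed sparse network.

Section 2 defines the model and the problem. Section 3 develops the protocol, proves its guarantee, and applies it to sensors with power budgets. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Data Gathering in Sensor Networks with Buffer Constraint

### 2.1 Sensor Network Model

The network is a directed graph on a set $V$ of $n$ sensors and a base station $r$. No data leaves $r$. Link $(u,v)$ has a *peak capacity* $\bar c_{uv}$, and we set $\bar c_{uv}=0$ if there is no such link.

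Two sensors are *neighbors* if a link joins them in at least one direction. An unordered pair of neighboring sensors is called an *edge*. Every sensor has at most $\Delta$ neighbors, where $1\le\Delta\le n$. The peak capacities of the links that enter or leave any one sensor sum to at most $\Gamma>0$. The sensors know $n$, $\Delta$, $\Gamma$ and the peak capacities of their own links. For $x\in\mathbb R^V$ and $S\subseteq V$ we write $x(S)=\sum_{v\in S}x_v$.

Time is divided into slots $t=1,2,\dots$. The *input* gives the amount of data $a_v(t)\ge0$ that sensor $v$ can sense in slot $t$, and the capacity $c_{uv}(t)\in[0,\bar c_{uv}]$ of each link in that slot. The input is otherwise arbitrary. A sensor learns $a_v(t)$ and the capacities of its own links at the start of slot $t$.

In every slot a sensor may send one control message to each neighbor. Control messages may contain real numbers. They are not charged to the data capacity, and they are delivered even if that capacity is zero.

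### 2.2 Continuous Sensing and Gathering with Bounded Buffers

We compare protocols with the feasible solutions of the following offline problem.

**Given:** A network, an input, and a buffer size $\sigma\ge0$.

**Find:** Admitted amounts $\alpha_v(t)$, transfers $f_{uv}(t)$, and queue lengths $Q_v(t)$ with $Q_v(0)=0$.

**Subject to:**

$$
\begin{array}{ll}
0\le\alpha_v(t)\le a_v(t),\qquad 0\le f_{uv}(t)\le c_{uv}(t) & (1)\\[2pt]
Q_v(t)=Q_v(t-1)+\alpha_v(t)+\sum_u f_{uv}(t)-\sum_u f_{vu}(t) & (2)\\[2pt]
0\le Q_v(t)\le\sigma & (3)
\end{array}
$$

A feasible solution is called a *$\sigma$-schedule*. Data that reaches $r$ is *delivered*, and data that is not admitted is *lost*. A schedule may move data over several hops in one slot. In particular, choosing an ordinary network flow in every slot gives a $0$-schedule.

A protocol is *online* if its decisions in slot $t$ do not depend on the input of later slots. An online protocol is *local* if information travels one hop per slot. Formally, fix its random bits. Then the amount sent on a link in slot $t$ must be determined by the inputs of slots $t'\le t$ at nodes within $t-t'+1$ hops of an endpoint of the link. Hops are counted without regard to direction and may pass through $r$.

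The protocol of Section 3 moves data by at most one hop per slot and never discards admitted data. The lower bounds of Section 4 allow more. There a protocol may know the whole network, move data over several hops in a slot, and discard admitted data, which then counts as lost.

## 3 Distributed and Adaptive Protocol to Maximize Throughput

Given $\sigma$, we fix a frame length $T$ and a scale $W$ such that

$$
T=\left\lceil 5\sqrt{2n+1}\,\ln(6n)\right\rceil,\qquad W\ \ge\ \max\left\{3\sigma\sqrt{n\Delta},\ 8\Gamma T\right\}. \tag{4}
$$

In particular $\sigma\le W/3$ and $\Gamma\le W/8$. The buffers will have size $7W$.

### 3.1 Smoothed Heights

Let $\gamma=W/n$. For an edge $e=\{u,v\}$ let

$$
w_e=\bar c_{uv}+\bar c_{vu},\qquad R_e=\frac{W}{2\Delta}+4Tw_e .
$$

For every sensor $v$,

$$
\sum_{e\ni v}R_e\le W/2+4T\Gamma\le W. \tag{5}
$$

Heights $h\in\mathbb R^V$ define a *virtual flow* on each edge $e=\{u,v\}$ by

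$$
q_{uv}(h)=R_e\cdot\operatorname{clip}\!\left(\frac{h_u-h_v}{\gamma}\right),\qquad \operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}.
$$

We have $q_{uv}=-q_{vu}$ and $q_{uv}\le R_e$. Moreover $q_{uv}=R_e$ if $h_u-h_v\ge\gamma$, and $q_{uv}\le0$ if $h_u\le h_v$.

For queue lengths $Q$, we want heights that satisfy

$$
h_v=Q_v-\sum_{u}q_{vu}(h)\qquad\text{for all } v\in V, \tag{6}
$$

where the sum is over the neighbors of $v$. In words, $h_v$ is what $v$ would hold if the virtual flow were carried out. The protocol solves (6) approximately. It never carries out the virtual flow, and uses only its direction.

### 3.2 The Protocol

We call the protocol *Smoothed Downhill* (SD). Frame $i\ge0$ consists of slots $iT+1,\dots,(i+1)T$. During frame $i$ the sensors forward data according to heights $h^i$, where $h^0=0$. At the same time they compute $h^{i+1}$ from the queue lengths $Q(iT)$.

Let $\beta=2n+1$ and $\mu=(\sqrt\beta-1)/(\sqrt\beta+1)$. At the start of frame $i$, sensor $v$ records $Q_v(iT)$ and sets $y_v=z_v=0$. In each slot $t$ of the frame it performs four operations.

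1. *Admit.* It admits $\alpha_v(t)=\min\{a_v(t),\max\{0,\,6W-Q_v(t-1)\}\}$. Let $\tilde Q_v=Q_v(t-1)+\alpha_v(t)$. We call $v$ *clear* if $\tilde Q_v<6W$.

2. *Exchange.* It tells its neighbors $h^i_v$, $z_v$, and whether it is clear.

3. *Forward.* If $\tilde Q_v\ge\Gamma$, it sends $c_{vr}(t)$ units to the base station, and $c_{vu}(t)$ units to every clear neighbor $u$ with $h^i_u<h^i_v$. It sends nothing else.

4. *Smooth.* It computes
$$
y'_v=z_v-\frac1\beta\Big(z_v-Q_v(iT)+\sum_u q_{vu}(z)\Big),
$$
and then sets $z_v\leftarrow y'_v+\mu(y'_v-y_v)$ and $y_v\leftarrow y'_v$.

At the end of the frame it sets $h^{i+1}_v=y_v$.

The protocol is deterministic and local. If $W$ and the input are integers, it moves only whole packets.

The idea behind SD is as follows. A set of sensors cannot gain load relative to an offline schedule with the same admissions while all links out of the set are saturated and all links into it are idle. Balancing ensures this only across a large gap in queue length, and it has to leave room for $n$ such gaps. SD leaves a much smaller gap $\gamma$ between consecutive heights. The unknown offline queues can then disturb the order of about $\sigma/\gamma$ sensors around a cut, which amounts to about $\sigma^2/\gamma$ units of data. The virtual flow on an edge keeps its direction as long as $R_e$ exceeds that amount. The buffer space needed is about $n\gamma+\Delta\sigma^2/\gamma$, and its minimum has order $\sigma\sqrt{n\Delta}$.

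**Lemma 1.** *During the execution of SD, every queue length stays between $0$ and $7W$.*

**Proof:** A sensor sends at most $\Gamma$ units in a slot, and only if it holds at least $\Gamma$. Admission never raises a queue to more than $6W$. A sensor receives data only if it is clear, and then receives at most $\Gamma\le W$ units. □

We use the following guarantee for Nesterov's method ([14]; [7, Theorem 3.18]). Let $J:\mathbb R^n\to\mathbb R$ be $1$-strongly convex and $\beta$-smooth, with minimizer $h^\circ$. Start from $y=z=0$ and repeat $y'=z-\nabla J(z)/\beta$, $z\leftarrow y'+\mu(y'-y)$, $y\leftarrow y'$. After $T$ iterations,

$$
J(y)-J(h^\circ)\le\frac{1+\beta}{2}\,\|h^\circ\|_2^2\,e^{-T/\sqrt\beta}. \tag{7}
$$

**Lemma 2.** *Let $h=h^{i+1}$ and $\xi_v=Q_v(iT)-h_v-\sum_uq_{vu}(h)$. Then $|\xi_v|\le W/(3n)$ for all $v\in V$.*

**Proof:** Let $\psi_e$ be the even convex function with $\psi_e(0)=0$ and $\psi'_e(x)=R_e\operatorname{clip}(x/\gamma)$. Define

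$$
J(x)=\frac12\sum_v\big(x_v-Q_v(iT)\big)^2+\sum_{e=\{u,v\}}\psi_e(x_u-x_v).
$$

This function is $1$-strongly convex. Each $\psi'_e$ is $(R_e/\gamma)$-Lipschitz, and by (5) every vector $x$ satisfies

$$
\sum_{e=\{u,v\}}\frac{R_e}{\gamma}(x_u-x_v)^2\le\frac2\gamma\sum_vx_v^2\sum_{e\ni v}R_e\le 2n\|x\|_2^2 .
$$

Hence $J$ is $\beta$-smooth. The Smooth operation is one iteration of Nesterov's method on $J$, and $\xi=-\nabla J(h)$.

Strong convexity and Lemma 1 give $\|h^\circ\|_2\le\|\nabla J(0)\|_2=\|Q(iT)\|_2\le7W\sqrt n$. Smoothness gives $\|\nabla J(h)\|_2^2\le2\beta\,(J(h)-J(h^\circ))$. Since $\beta(\beta+1)\le12n^2$, we obtain from (4) and (7) that

$$
\|\xi\|_2^2\le 12n^2\cdot49nW^2\cdot(6n)^{-5}\le\frac{W^2}{9n^2}. \qquad\square
$$

Now fix an input and any $\sigma$-schedule $(\alpha^*,f^*,Q^*)$ for it. Symbols without a star refer to SD. The *deficit* of SD is

$$
D(t)=\sum_{t'\le t}\sum_{v\in V}\big(\alpha^*_v(t')-\alpha_v(t')\big).
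$$

Let $F(j)=4Wj-\gamma j(j+1)$. Then $F(0)=0$ and

$$
F(j)-F(j-1)=4W-2\gamma j\in[2W,4W]\qquad\text{for }1\le j\le n. \tag{8}
$$

For $S\subseteq V$, let $\delta S$ be the set of edges with exactly one end in $S$. We always write such an edge as $e=\{u,v\}$ with $u\in S$ and $v\notin S$. It is *bad for $S$ in frame $i$* if $h^i_u\le h^i_v$. Let $b_i(S)$ be the sum of $w_e$ over these bad edges. Finally, define

$$
Z_t(S)=D(t)+\sum_{v\in S}\big(Q_v(t)-Q^*_v(t)\big)-F(|S|)-\sum_{e\in\delta S}R_e .
$$

We will show that $Z_t(S)\le0$ for all $t$ and $S$. For $S=\emptyset$ this says that the deficit is never positive.

The next lemma replaces any set by one that is separated from its complement by a gap in height. The replacement gains an amount quadratic in the number of sensors moved.

**Lemma 3.** *For every $h\in\mathbb R^V$ and $S\subseteq V$ there is a set $S'\subseteq V$ such that $h_u-h_v\ge\gamma$ for all $u\in S'$ and $v\in V\setminus S'$, and*

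$$
h(S)-F(|S|)\le h(S')-F(|S'|)-\frac\gamma2\,(k_1^2+k_2^2),
$$

*where $k_1=|S'\setminus S|$ and $k_2=|S\setminus S'|$.*

**Proof:** Let $\tilde F(j)=F(j)+\frac\gamma2(j-|S|)^2$. This is $-\frac\gamma2j^2$ plus an affine function of $j$. Let $S'$ maximize $H(X)=h(X)-\tilde F(|X|)$ over all $X\subseteq V$, and let $j=|S'|$.

Take $u\in S'$ and $v\notin S'$. Neither removing $u$ nor adding $v$ increases $H$. Therefore

$$
h_u\ge\tilde F(j)-\tilde F(j-1),\qquad h_v\le\tilde F(j+1)-\tilde F(j).
$$

The first right-hand side exceeds the second by $\gamma$, so $h_u-h_v\ge\gamma$.

The sets $S$, $S\cap S'$ and $S\cup S'$ have sizes $j-k_1+k_2$, $j-k_1$ and $j+k_2$. Also

$$
(j-k_1+k_2)^2+j^2-(j-k_1)^2-(j+k_2)^2=-2k_1k_2 .
$$

Hence

$$
H(S)=H(S\cap S')+H(S\cup S')-H(S')-\gamma k_1k_2\le H(S')-\gamma k_1k_2 .
$$

Substituting $H(S)=h(S)-F(|S|)$ and $H(S')=h(S')-F(|S'|)-\frac\gamma2(k_1-k_2)^2$ gives the claim. □

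The following lemma is the main step. It says that a set with bad edges is far from maximizing $Z$, whatever the offline queues are.

**Lemma 4.** *For every $i\ge0$ and $S\subseteq V$,*

$$
Z_{iT}(S)+4T\,b_{i+1}(S)\le\max_{X\subseteq V}Z_{iT}(X).
$$

**Proof:** If no edge is bad for $S$ in frame $i+1$, there is nothing to prove. Assume that at least one is.

Let $h$ and $\xi$ be as in Lemma 2, and let $\nu_v=\xi_v-Q^*_v(iT)$. By (4) and $\Delta\le n$,

$$
|\nu_v|\le\frac{W}{3n}+\sigma\le\bar\nu,\qquad\text{where }\ \bar\nu=\frac{2W}{3\sqrt{n\Delta}} .
$$

Sum the definition of $\xi_v$ over a set $X$. The virtual flows inside $X$ cancel, and we get

$$
Z_{iT}(X)=D(iT)+h(X)-F(|X|)+\nu(X)-\sum_{e=\{u,v\}\in\delta X}\big(R_e-q_{uv}(h)\big). \tag{9}
$$

Every term of the last sum is nonnegative. For $X=S$, each bad edge contributes at least $R_e$. As there is at least one bad edge, the sum is at least $W/(2\Delta)+4Tb_{i+1}(S)$. For the set $X=S'$ of Lemma 3, the sum is zero, because the height drops by at least $\gamma$ across every edge of $\delta S'$.

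We also have $\nu(S)-\nu(S')\le\bar\nu(k_1+k_2)$. So (9) and Lemma 3 give

$$
\begin{aligned}
Z_{iT}(S)+4Tb_{i+1}(S)-Z_{iT}(S')
&\le\bar\nu(k_1+k_2)-\frac\gamma2(k_1^2+k_2^2)-\frac W{2\Delta}\\
&\le\frac{\bar\nu^2}{\gamma}-\frac W{2\Delta}
=\frac{4W}{9\Delta}-\frac W{2\Delta}<0 .
\end{aligned}
$$

The second inequality uses $\bar\nu k-\gamma k^2/2\le\bar\nu^2/(2\gamma)$ for $k=k_1$ and $k=k_2$. □

**Lemma 5.** *Let $t$ be a slot of frame $i$, and let $\lambda,\lambda'\ge0$ with $\lambda+\lambda'\le4T$. Then*

$$
\max_S\big[Z_t(S)+\lambda b_i(S)+\lambda'b_{i+1}(S)\big]\le\max_S\big[Z_{t-1}(S)+(\lambda+1)b_i(S)+\lambda'b_{i+1}(S)\big].
$$

**Proof:** Let $S$ attain the maximum on the left. It suffices to show that $Z_t(S)-Z_{t-1}(S)\le b_i(S)$.

Since $R_e\ge4Tw_e$, the total contribution of an edge $e$ to the expression on the left lies in $[-R_e,0]$, for every set. By (5), moving one sensor into or out of $S$ therefore changes the edge terms by at most $W$. The maximality of $S$ and (8) now give

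$$
Q_u(t)-Q^*_u(t)\ge W\ \text{ for }u\in S,\qquad Q_v(t)-Q^*_v(t)\le5W\ \text{ for }v\notin S.
$$

Forwarding changes a queue by at most $\Gamma$. Hence in slot $t$ every $u\in S$ had $\tilde Q_u\ge W-\Gamma\ge\Gamma$, and every $v\notin S$ had $\tilde Q_v\le5W+\sigma+\Gamma<6W$. So every sensor in $S$ was allowed to forward. Every sensor outside $S$ was clear, and in particular admitted all of $a_v(t)$.

Let $N$ and $N^*$ be the net amounts that SD and the schedule send out of $S$ in slot $t$. By (2),

$$
Z_t(S)-Z_{t-1}(S)=\sum_{v\notin S}\big(\alpha^*_v(t)-\alpha_v(t)\big)+N^*-N\le N^*-N .
$$

SD saturates every link from $S$ to $r$. On an edge $\{u,v\}\in\delta S$ that is not bad, it saturates $(u,v)$ and leaves $(v,u)$ idle. These links contribute at most zero to $N^*-N$. A bad edge contributes at most $f^*_{uv}(t)+f_{vu}(t)\le w_e$. Thus $N^*-N\le b_i(S)$. □

The heights in use were computed from queue lengths that are up to $2T$ slots old. The next lemma accounts for this delay. Define

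$$
M_i=\max_S\big[Z_{iT}(S)+2T\,b_i(S)\big].
$$

**Lemma 6.** *For every $i\ge0$ we have $M_{i+1}\le M_i$, and $Z_t(S)\le M_i$ for all $t\ge iT$ and all $S$.*

**Proof:** For every $S$ we have $Z_{iT}(S)+2Tb_i(S)\le M_i$ by definition, and $Z_{iT}(S)+4Tb_{i+1}(S)\le M_i$ by Lemma 4. The average of these two inequalities is the case $\tau=0$ of

$$
Z_{iT+\tau}(S)+(T-\tau)\,b_i(S)+2T\,b_{i+1}(S)\le M_i\qquad\text{for all }S. \tag{10}
$$

For $1\le\tau\le T$, Lemma 5 with $\lambda=T-\tau$ and $\lambda'=2T$ carries (10) from $\tau-1$ to $\tau$. The case $\tau=T$ says that $M_{i+1}\le M_i$. The second claim follows by applying (10) to frame $i$ and to all later frames. □

**Theorem 1.** *Let $W$ satisfy (4). SD uses buffers of size at most $7W$, which is $O(\sigma\sqrt{n\Delta}+\Gamma\sqrt n\log n)$ for the smallest such $W$. For every input and every $\sigma$-schedule:*

*(a) By the end of each slot, SD has admitted at least as much data in total as the schedule. In particular, SD loses nothing if the schedule loses nothing.*

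*(b) In every interval of slots, SD delivers at least as much data as the schedule, minus $15nW$.*

**Proof:** The buffer bound is Lemma 1. We have $F(|S|)\ge0$, $Q^*\ge0$ and $2Tb_i(S)\le\sum_{e\in\delta S}R_e$. Hence $M_i\le D(iT)+\sum_vQ_v(iT)$. Lemma 6 with $S=\emptyset$ gives

$$
D(t)\le D(iT)+\sum_vQ_v(iT)\qquad\text{for all }t\ge iT. \tag{11}
$$

The case $i=0$ is (a).

For (b), consider the slots $t_1<t\le t_2$, and let $iT$ be the smallest multiple of $T$ with $iT\ge t_1$. In the part of the interval up to slot $iT$, the schedule delivers at most $n\Gamma T\le nW/8$. In the remaining part, if there is one, SD admits at least what the schedule admits minus $7nW$, by (11). There SD delivers at least what it admits minus $7nW$, and the schedule delivers at most what it admits plus $n\sigma\le nW/3$. The four error terms sum to less than $15nW$. □

### 3.3 Relationship to Sensor Network Scenarios

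Let $\mathrm{OPT}(t)$ be the value of a maximum flow to $r$ with supplies at most $a_v(t)$ and capacities $c_{uv}(t)$. This is the throughput of a controller that knows the whole system and adapts instantly. These flows form a $0$-schedule, so Theorem 1 gives the following.

**Corollary 1.** *With buffers of size $O(\Gamma\sqrt n\log n)$, SD delivers at least $\sum_{t\in I}\mathrm{OPT}(t)-O(\Gamma n^{3/2}\log n)$ units in every interval $I$, for any number of changes in the input.*

Power budgets can be included by the vertex splitting used in [10]. Suppose that sensing, receiving and sending a unit of data each cost one unit of energy, and that $u$ has budget $P_u(t)$ in slot $t$. Give $u$ an input queue, which takes the sensed and received data, and an output queue. Join them by an internal link of capacity $\min\{P_u(t)/2,\Gamma\}$.

This at most doubles $n$, $\Delta$ and $\Gamma$. Every flow that respects the budgets is a flow in the split network, so Corollary 1 holds with $\mathrm{OPT}(t)$ defined under the budgets.

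SD meets the budgets cumulatively rather than in each slot. In an interval $I$, the data entering $u$ and the data leaving $u$ each exceed the transfer on the internal link by at most $7W$. So $u$ spends at most $\sum_{t\in I}P_u(t)+14W$ on data.

## 4 Lower Bounds on the Buffer Size

### 4.1 The Comb Network

Let $\Delta\ge3$ and $n\ge9\Delta$. Put $d=\lfloor\sqrt{n/\Delta}\rfloor\ge3$ and $L=(\Delta-2)d\ge3$. Then

$$
L-1\ge\frac23\cdot\frac\Delta3\cdot\frac34\sqrt{\frac n\Delta}=\frac{\sqrt{n\Delta}}6 . \tag{12}
$$

The *comb* consists of the following parts.

* The *spine* is a directed path $p_1\to p_2\to\dots\to p_{2d}$.
* There are $L$ *teeth*, numbered $1,\dots,L$. Each is a directed path of $d$ sensors. Its last sensor, the *tip*, has a link to $r$.
* The first sensor of each tooth has one *entry link* from the spine. Each of $p_{d+1},\dots,p_{2d}$ is the origin of $\Delta-2$ entry links.

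Every link has capacity $1$ in every slot, and every sensor has at most $\Delta$ neighbors. The comb has $2d+Ld\le\Delta d^2\le n$ sensors. Any remaining sensors have only a link to $r$ and sense nothing.

The input is driven by a *state* $k\in\{1,\dots,L\}$. The *background of state $k$* offers one unit of data for each tooth $\ell\ne k$. For $\ell<k$ the unit is offered at the spine sensor where the entry link of tooth $\ell$ starts. For $\ell>k$ it is offered at the tip of tooth $\ell$. The background can be delivered within one slot without using tooth $k$, its entry link, or the links of the spine.

The input consists of *phases*. The initial state is uniformly random. Each phase has its own fair coin, which moves the state from $k$ to

$$
k'=\min\{k+1,L\}\ \text{ on heads},\qquad k'=\max\{k-1,1\}\ \text{ on tails}.
$$

This transition is doubly stochastic, so the state is uniform at the start of every phase. We use two kinds of phase.

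**Input A** (for an integer $\sigma\ge1$). Let $m=\sigma d$. Before the first phase, one slot offers $\sigma$ units at every sensor of the comb. A phase begins with $m$ slots that offer only the background of $k$. It ends with one slot that offers the background of $k'$, one unit at the tip of tooth $k'$, and a *refill*. On heads the refill is $\sigma$ units at each of $p_1,\dots,p_d$. On tails it is $\sigma$ units at each sensor of tooth $k$.

**Input B** (for $\sigma=0$). Let $m=d-2$. A phase has $m$ slots. Each offers the background of $k$ and one more unit. That unit is offered at $p_1$ on heads, and at the tip of tooth $k$ on tails.

In both inputs, a protocol must divide the capacity of tooth $k$ between the spine and the tooth itself without knowing which of them needs it. In Input A the coin is revealed too late. In Input B it is revealed too far from the entry links.

### 4.2 The Bounds

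**Lemma 7.** *Every outcome of Input A has a $\sigma$-schedule that loses nothing. Every outcome of Input B has a $0$-schedule that loses nothing.*

**Proof:** For Input B, deliver the background at once and send the additional unit to $r$ through tooth $k$.

For Input A, we keep all buffers of the comb full at the start of every phase. During the first $m=\sigma d$ slots, deliver the background at once. At the same time, empty the $d$ buffers that will receive the refill, at one unit per slot through tooth $k$. In the last slot, store the refill and deliver everything else. □

Fix a protocol whose queues hold at most $B$ units at the end of every slot. In state $k$, give weight $\phi_k(v)=k$ to the sensors of the spine, weight $\phi_k(v)=\ell$ to those of tooth $\ell$, and weight $0$ to all other nodes. Define

$$
\Phi_k(t)=\sum_v\phi_k(v)Q_v(t),\qquad C_k=\sum_{\ell=1}^L\max\{k,\ell\}.
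$$

The background of $k$ has total weight $C_k-k$.

**Lemma 8.** *If the protocol loses $x$ units in slot $t$, then for every $k$,*

$$
\Phi_k(t)-\Phi_k(t-1)\ge\sum_v\phi_k(v)a_v(t)-C_k-Lx .
$$

**Proof:** A lost unit has weight at most $L$. A unit sent on a link $(u,v)$ lowers $\Phi_k$ by $\phi_k(u)-\phi_k(v)$. This is positive on two kinds of link only. It equals $k-\ell$ on the entry link of a tooth $\ell<k$, and it equals $\ell$ on the link from the tip of tooth $\ell$ to $r$. All capacities are $1$, so the transfers lower $\Phi_k$ by at most $\sum_{\ell<k}(k-\ell)+\sum_\ell\ell=C_k$. □

The *gain* of a phase is $\Phi_{k'}$ at its end minus $\Phi_k$ at its start.

**Lemma 9.** *Suppose that the protocol is online and runs on Input A, or is local and runs on Input B. If $X$ is the amount that it loses in a phase, then the expected gain of that phase is at least*

$$
\frac1L\Big(\frac{(L-1)m}2-dB\Big)-(L+1)\,\mathbb E[X].
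$$

**Proof:** Condition on the random bits of the protocol, the initial state and the coins of all earlier phases. This fixes $k$. We claim that there is a number $Y\in[0,2dB]$, the same for both outcomes of the coin, such that

$$
\text{gain}\ \ge\ (k'-k)\big(Y+m\cdot\mathbf 1[\text{heads}]\big)-(L+1)X. \tag{13}
$$

*Input A.* Let $Y$ be the amount held on the spine after the first $m$ slots. It does not depend on the coin, because the protocol is online. We apply Lemma 8 slot by slot and set aside the loss terms, which total at most $LX$.

* The first $m$ slots lower $\Phi_k$ by at most $mk$.
* Passing from $\Phi_k$ to $\Phi_{k'}$ at that moment adds $(k'-k)Y$.
* In the last slot, the data other than the refill has weight $C_{k'}$. So $\Phi_{k'}$ rises by at least the weight of the refill, which is $mk'$ on heads and $mk$ on tails.

Adding these gives (13).

*Input B.* The data offered in each slot has weight $C_k$. By Lemma 8, the phase lowers $\Phi_k$ by at most $LX$. Passing to $\Phi_{k'}$ at the end adds $k'-k$ times the amount then held on the spine. Let $Y$ be this amount on tails. Then (13) holds on tails.

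The inputs for the two outcomes differ only at $p_1$ and at the tip of tooth $k$, and only during this phase. Both sensors are at least $d-1>m$ hops from every endpoint of every entry link. By locality, the entry links carry the same amounts throughout the phase under both outcomes. They are the only links between the spine and the rest of the network, and the spine is offered $m$ more units on heads. So on heads the spine ends with at least $Y+m-X$ units. Since $k'-k\in\{0,1\}$ on heads, (13) follows.

Now average the first term of (13) over the coin. The result is $m/2$ if $1<k<L$, and $(Y+m)/2\ge m/2$ if $k=1$. If $k=L$ it is $-Y/2\ge-dB$. The lemma follows because $k$ is uniform. □

**Theorem 2.** *Let $\Delta\ge3$ and $n\ge9\Delta$. Consider an online protocol on the comb, possibly randomized, with buffers of size $B$. Suppose that*

*(a) $\sigma$ is a positive integer and $B<\sigma\sqrt{n\Delta}/12$, or*

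*(b) $\sigma=0$, the protocol is local, and $B<\sqrt{n\Delta}/36$.*

*Then there is a random input, independent of the protocol, on which some $\sigma$-schedule always loses nothing, while the expected loss of the protocol grows linearly in time.*

**Proof:** Use Input A in case (a) and Input B in case (b). The schedules are given by Lemma 7.

In case (a) we have $m/d=\sigma$, and in case (b) we have $m/d\ge1/3$. By (12), in both cases

$$
g=\frac1L\Big(\frac{(L-1)m}2-dB\Big)>0 .
$$

The gains of consecutive phases telescope, and every $\Phi_k$ lies in $[0,nLB]$. So the first $K$ phases have total gain at most $nLB$. By Lemma 9, their expected total loss is at least $(gK-nLB)/(L+1)$. Each phase has at most $m+1$ slots, so this grows linearly in time. □

The schedule delivers all but $n\sigma$ units of the offered data. Hence a protocol with such buffers cannot satisfy Theorem 1(b), whatever time-independent term replaces $15nW$.

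The bounds do not rely on the schedule's ability to move data over several hops in a slot. In Lemma 7, each sensor receives at most one unit per slot. If every sensor of the comb is offered one extra unit at the start, the schedule can keep it in stock and never forward data in the slot in which it was received. This raises its buffer size to $\sigma+1$ and leaves the proof of Theorem 2 unchanged.

## 5 Conclusion

We studied the buffer space needed to gather data at full throughput in a synchronous network whose sensing rates and capacities change arbitrarily. Forwarding downhill on smoothed heights needs buffers of size $O(\sigma\sqrt{n\Delta}+\Gamma\sqrt n\log n)$. The comb shows that the first term is unavoidable for any protocol that does not know the future. It also shows that locality alone forces buffers of size $\Omega(\sqrt n)$ on networks of degree three with unit capacities.

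Some questions remain open. For bounded degree and small $\sigma$, our bounds differ by a factor of up to $\log n$, which comes from the accuracy required in Lemma 2. Our protocol relies on synchronized slots and on control messages that are always delivered, and we do not know whether its bound can be reached without them. Finally, static paths need logarithmic buffers while combs need a square root. It would be useful to identify the property of a given topology that determines where it lies between the two.

## References

[1] W. Aiello, E. Kushilevitz, R. Ostrovsky, and A. Rosén. Adaptive Packet Routing for Bursty Adversarial Traffic. *Journal of Computer and System Sciences*, 60(3), 2000.

[2] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts. Fairness in Scheduling. *Journal of Algorithms*, 29(2), 1998.

[3] E. Anshelevich, D. Kempe, and J. Kleinberg. Stability of Load Balancing Algorithms in Dynamic Adversarial Systems. *SIAM Journal on Computing*, 37(5), 2008.

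[4] B. Awerbuch, P. Berenbrink, A. Brinkmann, and C. Scheideler. Simple Routing Strategies for Adversarial Systems. In *FOCS*, 2001.

[5] B. Awerbuch, A. Brinkmann, and C. Scheideler. Anycasting in Adversarial Systems: Routing and Admission Control. In *ICALP*, 2003.

[6] B. Awerbuch and T. Leighton. Improved Approximation Algorithms for the Multi-Commodity Flow Problem and Local Competitive Routing in Dynamic Networks. In *STOC*, 1994.

[7] S. Bubeck. Convex Optimization: Algorithms and Complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.

[8] S. Dobrev, M. Lafond, L. Narayanan, and J. Opatrny. Optimal Local Buffer Management for Information Gathering with Adversarial Traffic. In *SPAA*, 2017.

[9] L. Feuilloley, J. Hirvonen, and J. Suomela. Locally Optimal Load Balancing. In *DISC*, 2015. arXiv:1502.04511.

[10] B. Hong and V. K. Prasanna. Constrained Flow Optimization with Applications to Data Gathering in Sensor Networks. Technical Report CENG-2004-07, University of Southern California, 2004.

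[11] W. Kuszmaul and A. Westover. The Variable-Processor Cup Game. In *ITCS*, 2021. arXiv:2012.00127.

[12] A. Miller and B. Patt-Shamir. Buffer Size for Routing Limited-Rate Adversarial Traffic. In *DISC*, 2016. arXiv:1707.03856.

[13] A. Miller, B. Patt-Shamir, and W. Rosenbaum. With Great Speed Come Small Buffers: Space-Bandwidth Tradeoffs for Routing. In *PODC*, 2019. arXiv:1902.08069.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[15] B. Patt-Shamir and W. Rosenbaum. The Space Requirement of Local Forwarding on Acyclic Networks. In *PODC*, 2017.

[16] W. Rosenbaum. Packet Forwarding with a Locally Bursty Adversary. In *DISC*, 2022. arXiv:2208.09522.

[17] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear Total Variation Based Noise Removal Algorithms. *Physica D*, 60, 1992.

[18] L. Tassiulas and A. Ephremides. Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks. *IEEE Transactions on Automatic Control*, 37(12), 1992.
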